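# A Short Convergence Proof for Personalized Projected VR-SGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated minimax optimization, clients train a common model while each maximizes over its own constrained variable. Yashwanth, Ghosh, Bulusu and Chakraborty proved that, under a Polyak–Łojasiewicz (PL) condition, their variance-reduced method VR-SGDA converges at rate $O(1/\sqrt T)$ with no noise floor. We give a short, self-contained proof with no loss in the constants. It starts from the fact that the square root of the inner optimality gap is Lipschitz in the model, which follows from a single first-order optimality condition. This replaces the usual chain of quadratic growth, stability of maximizers and a Danskin-type lemma. A completed square and a drift estimate then make one potential telescope.

## 1 Introduction

Robust federated training leads to problems of the form
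$$\min_x\ \frac1n\sum_{i=1}^n\max_{y_i\in\mathcal Y_i}f_i(x,y_i),$$
where only $x$ is communicated. Yashwanth et al. [1] solve them by local descent in $x$ and projected, variance-reduced ascent in each $y_i$. Their main result, Theorem 4.11, gives an $O(1/\sqrt T)$ stationarity bound in the nonconvex-PL regime.

Their proof rests on ten lemmas. The first three locate the inner maximizers and follow them as $x$ moves, as is customary in nonconvex-PL analysis. However, the convergence argument needs information only about the gap $H$ between the optimal and current inner values. We obtain that information directly and never estimate a distance to a maximizer. Table 1 compares the two proofs.

**Table 1.** Ingredients of the two proofs.

| Task | In [1] | Here |
|---|---|---|
| Regularity of the value function | Quadratic growth by a flow, stability of maximizers, Danskin-type lemma | One optimality condition (Lemma A.1) |
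| Projected ascent | Comparison of noisy and exact gradient mappings | One completed square (Lemma A.2) |
| Local errors | Consensus recursion, variance lemma, two drift lemmas | Distance to the snapshot (Lemma A.3) |
| Assembly | Descent lemma, coupled recursion | One potential, as in [6] |

Our contributions are the following.

- We prove directly that $\sqrt H$ is $L/\sqrt{2\mu}$-Lipschitz in $x$. Every property of the value function that we need follows at once.
- We deduce a bound that is term by term at most that of [1], under fewer stepsize conditions.
- We use only a normal-cone consequence of the PL assumption. The proof therefore also covers strongly concave inner problems with active constraints.

## 2 Related Work

The standard treatment of the value function is due to Nouiehed et al. [3]. It takes quadratic growth from Karimi et al. [2], deduces Lipschitz stability of the maximizers, and then differentiates the maximum. Constrained analogues, based on quadratic growth or error bounds, appear in [1, 8, 9]. Lemma A.1 could be recovered from these results by integration. To our knowledge, proving it first and reading the regularity off it is new.

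That lemma has three antecedents. The square root of the gap is used in [2]. The case $a=0$ of our proof is the opening step of the stability lemmas in [1, 3]. Optimizing an auxiliary function in place of following a flow is familiar from Ekeland-type proofs of error bounds [10].

The closest convergence argument is that of Yang et al. [5, 6], from whom we take the potential "value plus a multiple of the gap". Their setting is centralized and unconstrained, and they import the lemmas of [2, 3]. Sharma et al. [7] treat the federated problem with a shared, unconstrained inner variable.

The other tools are adaptations of standard ones. Applying a Łojasiewicz inequality at the *new* iterate is usual for proximal methods [11]; see [12] for a related refined descent lemma. Bounding local drift by the gradient bound is usual for local SGD [13]. The gradient estimator is SVRG [4].

## 3 Method

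### 3.1 Problem Formulation and Algorithm

Let each $\mathcal Y_i$ be nonempty, compact and convex. For $Y=(y_1,\dots,y_n)\in\mathcal Y=\prod_i\mathcal Y_i$, put
$$f(x,Y)=\frac1n\sum_i f_i(x,y_i),\qquad \Phi(x)=\max_{Y\in\mathcal Y}f(x,Y),\qquad H(x,Y)=\Phi(x)-f(x,Y).$$

**Algorithm 1 (Personalized VR-SGDA [1]).** Start from $x_i^0=x^0$ and $y_i^0\in\mathcal Y_i$, and proceed in rounds of $\tau$ steps.

1. At the start of a round, client $i$ stores its current point $(\bar x,\bar y_i)$ and computes $\bar v_i=\nabla_yf_i(\bar x,\bar y_i)$.
2. At each step $t$ of the round, it draws a batch $\xi_i^t$ and sets
$$\begin{aligned}
x_i^{t+1}&=x_i^t-\eta_x\nabla_xf_i(x_i^t,y_i^t;\xi_i^t),\\
v_i^t&=\bar v_i+\nabla_yf_i(x_i^t,y_i^t;\xi_i^t)-\nabla_yf_i(\bar x,\bar y_i;\xi_i^t),\\
y_i^{t+1}&=\mathcal P_{\mathcal Y_i}(y_i^t+\eta_yv_i^t).
\end{aligned}$$
3. At the end of the round, the local models are replaced by their average.

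Here $\mathcal P$ denotes Euclidean projection. We write $x^t=\frac1n\sum_ix_i^t$ for every $t$.

## 4 Convergence Analysis

The assumptions are those used in [1]. Each applies to every client.

**Assumption 4.1 (Smoothness).** The gradient $\nabla f_i$ is $L$-Lipschitz, and every batch satisfies
$$\|\nabla f_i(x,y;\xi)-\nabla f_i(x',y';\xi)\|\le L\|x-x'\|+L\|y-y'\|.$$

**Assumption 4.2 (Sampling).** Batches are independent. Stochastic gradients are unbiased, and the $x$-gradient has variance at most $\sigma_x^2$.

**Assumption 4.3 (Lipschitz continuity).** The function $f_i$ is $G_x$-Lipschitz in $x$.

**Assumption 4.4 (Gradient-mapping PL).** There are $\mu>0$ and $\lambda\in(0,1/L]$ such that, for all $x$ and all $y\in\mathcal Y_i$,
$$2\mu\Big(\max_{\mathcal Y_i}f_i(x,\cdot)-f_i(x,y)\Big)\le\lambda^{-2}\big\|\mathcal P_{\mathcal Y_i}\big(y+\lambda\nabla_yf_i(x,y)\big)-y\big\|^2.$$

As in [1], $G_y$ denotes a bound on $\|\nabla_yf_i\|$ along the iterates, and
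$$\kappa=L/\mu,\qquad\beta=L(1+\kappa),\qquad\Delta_\Phi=\Phi(x^0)-\inf\Phi,\qquad A_0=H(x^0,Y^0).$$
We also set
$$c=\frac{4\kappa^2\eta_x}{\eta_y},\qquad\ell=\beta+c(L+\beta),\qquad R=\tau^2\eta_x^2G_x^2+\tau\eta_x^2\sigma_x^2+\tau^2\eta_y^2G_y^2.$$

### 4.1 Convergence of VR-SGDA

**Theorem 4.5.** Let Assumptions 4.1–4.4 hold, and suppose that
$$\text{(i) }\ \frac{\eta_x}{\eta_y}\le\frac1{16\kappa^2},\qquad\text{(ii) }\ L\tau\eta_y\le\frac14,\qquad\text{(iii) }\ \ell\eta_x\le1.$$
Then $\Phi$ is differentiable, and Algorithm 1 satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac{4\Delta_\Phi}{\eta_xT}+\frac{16\kappa^2(1+\mu\eta_y)A_0}{\eta_yT}+\frac{2\ell\eta_x\sigma_x^2}{n}+(8+176\kappa^2)L^2R.\tag{1}$$

The proof is in Appendices A.1–A.4.

Under the usual convention $\mu\le L$, which [1] invokes in its appendix, we have $\ell\le3\kappa L$, so (iii) follows from (i) and (ii). Take $T\ge256L^4$, $\eta_y=T^{-1/2}$, $\eta_x=\eta_y/(16\kappa^2)$ and $\tau=\lfloor T^{1/4}\rfloor$. The right side of (1) is then at most
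$$\frac{64\kappa^2\Delta_\Phi+20\kappa^2A_0+\mu\sigma_x^2/n+\mu^2G_x^2+184\kappa^2L^2G_y^2}{\sqrt T}+\frac{\mu^2\sigma_x^2}{T^{3/4}}.\tag{2}$$
Accuracy $\epsilon^2$ thus takes $O(\epsilon^{-4})$ steps and $O(\epsilon^{-3})$ rounds.

### 4.2 Recovering the Original Statement

Theorem 4.11 of [1] has six stepsize conditions, (a)–(f). Its (b) and (d) are our (i) and (ii). Its (f) implies $\beta\eta_x+2c(L+\beta)\eta_x\le1$, and hence (iii). With $\zeta_x=\sup\frac1n\sum_i\|\nabla_xf_i-\nabla_xf\|^2$, its bound reads
$$\begin{aligned}
&\frac{4\Delta_\Phi}{\eta_xT}+\frac{32\kappa^2A_0}{\eta_yT}+\frac{2\beta\eta_x\sigma_x^2}{n}+\frac{32\kappa^2\eta_x^2\sigma_x^2}{\eta_yn}\Big[\frac{L+\beta}2+6\eta_yL^2\Big]\\
&\quad+\Big(4L^2+32\kappa^2L^2\big(24+\tfrac{\eta_x}{\eta_y}\big)\Big)10\tau\eta_x^2\Big[\sigma_x^2\big(1+\tfrac1n\big)+\zeta_x\Big]+384\kappa^2L^2\tau^2\eta_x^2\Big(G_x^2+\frac{\sigma_x^2}n\Big)\\
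&\quad+192\kappa^2L^2\Big[4\tau^2\eta_y^2G_y^2+16L^2\tau^4\eta_x^2\eta_y^2\Big(G_x^2+\frac{\sigma_x^2}n\Big)\Big].
\end{aligned}\tag{3}$$

For $\mu\le L$, the first line of (3) dominates the first three terms of (1). The three summands of $\kappa^2L^2R$ have coefficients at least $384$, $7680$ and $768$ in (3), against at most $184$ in (1). So (1) implies (3). Remark A.4 shows that (3), unlike (1), cannot hold for unrestricted $\mu$.

The asymptotic display in [1] prints the prefactors $L^2$ for $\Delta_\Phi+A_0$ and $L^2\mu^2$ for the $T^{-3/4}$ term. Substituting the stepsizes into (3) gives $\kappa^2$ and $\mu^2$, as in (2).

*Scope.* The other two theorems of [1] concern the method without variance reduction. Remark A.5 adapts our proof to its PL case. We do not treat the nonconvex-concave case.

## 5 Conclusion

The guarantee for Personalized VR-SGDA needs the PL inequality twice: to show that $\sqrt H$ is Lipschitz in the model, and at the endpoint of a projected step. Local updates and variance reduction contribute only gradient errors, which are controlled by the distance to the snapshot. Lemma A.1 does not involve the algorithm, so it can also be used in other analyses with a compact convex inner domain.

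## References

[1] M. Yashwanth, S. Ghosh, S. Bulusu, A. Chakraborty. Personalized projected ascent for federated Stackelberg optimization. arXiv:2610.21295, 2026.

[2] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[3] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.

[4] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[5] J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

[6] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

[7] P. Sharma, R. Panda, G. Joshi, P. K. Varshney. Federated minimax optimization: improved convergence analyses and algorithms. ICML, 2022.

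[8] F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.

[9] Z. Lu, X. Wang. A first-order method for nonconvex-nonconcave minimax problems under a local Kurdyka–Łojasiewicz condition. arXiv:2507.01932, 2025.

[10] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Curves of descent. SIAM J. Control Optim., 2015.

[11] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. Math. Program., 2013.

[12] X. Zhang, H. Zhang. A new exact worst-case linear convergence rate of the proximal gradient method. arXiv:1902.09181, 2019.

[13] S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

## A Technical Appendix

### A.1 Notation

On $n$-tuples we use the inner product $\langle Y,Y'\rangle=\frac1n\sum_i\langle y_i,y_i'\rangle$, and we identify a model $x$ with the tuple $(x,\dots,x)$. Then $\nabla_Yf=(\nabla_yf_i)_i$ is $L$-Lipschitz, and $\mathcal P_{\mathcal Y}$ acts client by client. For a random vector or tuple $Z$, put $|Z|=(\mathbb E\|Z\|^2)^{1/2}$.

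The normal cone at $Y\in\mathcal Y$ is
$$N(Y)=\{\nu:\langle\nu,Y'-Y\rangle\le0\text{ for all }Y'\in\mathcal Y\}.$$
If a differentiable function attains its maximum over $\mathcal Y$ at $Y$, its gradient there lies in $N(Y)$. Also, $\mathcal P_{\mathcal Y}(Z)=Y$ exactly when $Z-Y\in N(Y)$.

In particular, $Y=\mathcal P_{\mathcal Y}(Y+\lambda\nu)$ for $\nu\in N(Y)$. Since projections are nonexpansive, Assumption 4.4 averaged over the clients gives
$$2\mu H(x,Y)\le\|\nabla_Yf(x,Y)-\nu\|^2\qquad\text{for all }\nu\in N(Y).\tag{PL}$$
This is the only form of the assumption that we use. It also holds whenever $f(x,\cdot)$ is $\mu$-strongly concave.

### A.2 Regularity of $\Phi$

**Lemma A.1 (The root of the gap is Lipschitz).** For all $x,x'$ and all $Y\in\mathcal Y$,
$$\sqrt{H(x',Y)}-\sqrt{H(x,Y)}\le\frac{L}{\sqrt{2\mu}}\|x'-x\|.$$

*Proof.* By compactness, we may take $Y$ to maximize the left side. Call the two roots $a'$ and $a$. We may assume $a'>a$. With $g'=\nabla_Yf(x',Y)$ and $g=\nabla_Yf(x,Y)$, we claim that
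$$\nu=\frac{a'g-ag'}{a'-a}\in N(Y).$$
If $a>0$, then $\nu$ is a positive multiple of $\frac g{2a}-\frac{g'}{2a'}$, the gradient of the function being maximized. If $a=0$, then $\nu=g$ and $Y$ maximizes $f(x,\cdot)$. This proves the claim. Now (PL) at $(x',Y)$ gives
$$\sqrt{2\mu}\,a'\le\|g'-\nu\|=\frac{a'}{a'-a}\|g'-g\|\le\frac{a'}{a'-a}L\|x'-x\|.\qquad\square$$

We draw two consequences. First, if $Y^*$ maximizes $f(x,\cdot)$, the lemma says that
$$0\le\Phi(x')-f(x',Y^*)\le\frac{L^2}{2\mu}\|x'-x\|^2.$$
So $\Phi$ is differentiable at $x$, with gradient $\nabla_xf(x,Y^*)$. Since $f(\cdot,Y^*)$ is $L$-smooth,
$$\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\frac\beta2\|x'-x\|^2.\tag{4}$$
Second, $H(\cdot,Y)$ is differentiable and is the square of an $L/\sqrt{2\mu}$-Lipschitz function. Hence
$$\|\nabla_xH(x,Y)\|^2\le\frac{2L^2}\mu H(x,Y).\tag{5}$$

### A.3 Supporting Lemmas

**Lemma A.2 (Projected ascent).** Let $0<\eta\le1/L$ and $Y\in\mathcal Y$, and let $Y^+=\mathcal P_{\mathcal Y}(Y+\eta v)$ for an arbitrary $v$. For every $x$,
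$$(1+\mu\eta)H(x,Y^+)\le H(x,Y)+\frac\eta2\|\nabla_Yf(x,Y^+)-v\|^2.$$

*Proof.* Put $d=(Y^+-Y)/\eta$ and $g=\nabla_Yf(x,Y^+)$. Then $\nu=v-d\in N(Y^+)$, so $\langle\nu,d\rangle\ge0$. By smoothness at $Y^+$,
$$\begin{aligned}
H(x,Y)-H(x,Y^+)&\ge\eta\langle g-\nu,d\rangle-\frac{L\eta^2}2\|d\|^2\\
&=\frac\eta2\Big(\|g-\nu\|^2-\|g-v\|^2+(1-L\eta)\|d\|^2\Big).
\end{aligned}$$
Discard the last term and apply (PL) to the first. $\square$

The descent and ascent steps of Algorithm 1 have gradient errors
$$b^t=\frac1n\sum_i\nabla_xf_i(x_i^t,y_i^t)-\nabla_xf(x^t,Y^t),\qquad w^t=\nabla_Yf(x^{t+1},Y^{t+1})-v^t.$$

**Lemma A.3 (Errors within a round).** Under (ii), $|b^t|^2\le2L^2R$ and $|w^t|^2\le22L^2R$.

*Proof.* Consider the round starting at time $s$. For $s\le t\le s+\tau$, let $X^t=(x_i^t)_i$, taken before averaging when $t=s+\tau$. Each $x_i^t-\bar x$ is $-\eta_x$ times a sum of at most $\tau$ true gradients and as many martingale differences. Therefore
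$$|X^t-\bar x|\le r:=\tau\eta_xG_x+\sqrt\tau\,\eta_x\sigma_x.$$
Since $|X^t-\bar x|^2=|X^t-x^t|^2+|x^t-\bar x|^2$, both distances on the right are also at most $r$. In particular $|b^t|\le Lr$, and $r^2\le2R$ gives the first claim.

Let $\rho=r+\max_{s\le t\le s+\tau}|Y^t-\bar Y|$, which is finite by compactness. For $s\le t<s+\tau$, Assumption 4.1 gives
$$|v^t-\bar v|\le L\rho,\qquad|\nabla_Yf(x^{t+1},Y^{t+1})-\bar v|\le L\rho.$$
Thus $|Y^{t+1}-Y^t|\le\eta_y|v^t|\le\eta_y(G_y+L\rho)$. Summing over the round and using (ii), we get $\rho\le r+\tau\eta_yG_y+\rho/4$. Hence
$$|w^t|\le2L\rho\le\tfrac83L(r+\tau\eta_yG_y)\le\tfrac83L\sqrt{3R}\le L\sqrt{22R}.\qquad\square$$

### A.4 Convergence Proof of VR-SGDA

*Proof of Theorem 4.5.* Let $V=\Phi+cH=(1+c)\Phi-cf$. By (4) and the smoothness of $f$, each $V(\cdot,Y)$ satisfies (4) with $\ell$ in place of $\beta$. Fix $t$ and write
$$p=\nabla\Phi(x^t),\qquad e=\nabla_xH(x^t,Y^t),\qquad H_t=H(x^t,Y^t).$$

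*Descent step.* Given the past, $(x^t-x^{t+1})/\eta_x$ has mean $u=p-e+b^t$ and variance at most $\sigma_x^2/n$. Writing $\mathbb E_t$ for this conditional expectation and using (iii),
$$\mathbb E_tV(x^{t+1},Y^t)\le V(x^t,Y^t)+\frac{\eta_x}2\Big(\|u\|^2-2\langle p+ce,u\rangle\Big)+\frac{\ell\eta_x^2\sigma_x^2}{2n}.$$
The expression in parentheses equals
$$\|b^t-(1+c)e\|^2-\|p+ce\|^2\le2\|b^t\|^2+\big(2(1+c)^2+c^2\big)\|e\|^2-\tfrac12\|p\|^2.$$
Condition (i) says $c\le1/4$, so the coefficient of $\|e\|^2$ is at most $4$. By (5) and the definition of $c$, we have $2\eta_x\|e\|^2\le c\mu\eta_yH_t$. So the potential
$$W_t=\Phi(x^t)+c(1+\mu\eta_y)H_t$$
satisfies
$$\mathbb E_tV(x^{t+1},Y^t)\le W_t-\frac{\eta_x}4\|p\|^2+\eta_x\|b^t\|^2+\frac{\ell\eta_x^2\sigma_x^2}{2n}.\tag{6}$$

*Ascent step.* By (ii), Lemma A.2 applies with $\eta=\eta_y$ and $x=x^{t+1}$. On every sample path it gives
$$W_{t+1}\le V(x^{t+1},Y^t)+2\kappa^2\eta_x\|w^t\|^2.\tag{7}$$

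*Summation.* Combining (6) and (7) in expectation,
$$\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac4{\eta_x}\mathbb E[W_t-W_{t+1}]+\frac{2\ell\eta_x\sigma_x^2}n+4|b^t|^2+8\kappa^2|w^t|^2.$$
By Lemma A.3, the last two terms total at most $(8+176\kappa^2)L^2R$. Averaging over $t<T$ and using $W_T\ge\inf\Phi$ gives (1). $\square$

### A.5 Two Remarks

Neither remark is used in the proof.

**Remark A.4 (The bound (3) needs a restriction on $\mu$).** Take two noiseless clients with $x\in\mathbb R$ and no dependence on $y$. Let $f_1'(x)$ be $x+1$ clipped to $[-2,2]$, and let $f_2'(x)=-1$. Then $L=1$, $\zeta_x=9/4$, every $\mu$ is admissible, and $\Phi'(x)=x/2$ near $0$.

Fix $\tau$, set $\eta_y=1/(4\tau)$, and let $\eta_x$ be small. Each round returns to the starting point
$$x^0=\frac{\tau\eta_x}{1-(1-\eta_x)^\tau}-1,$$
and $x^t=(\tau-1)\eta_x/2+O(\eta_x^2)$ throughout. The mean squared gradient is therefore $(\tau-1)^2\eta_x^2/16+O(\eta_x^3)$. As $\mu,T\to\infty$, (3) tends to $90\tau\eta_x^2$, which is smaller when $\tau=2000$ and $\eta_x$ is small enough.

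**Remark A.5 (Without variance reduction).** Let $v^t$ be the plain stochastic gradient, with variance at most $\sigma_y^2$, and replace (ii) by $\eta_y\le1/(2L)$. Put $z^t=\nabla_Yf(x^{t+1},Y^t)-v^t$. The first paragraph of the proof of Lemma A.3 is unchanged, and gives $|b^t|\le Lr$ and $|z^t|\le\sigma_y+2Lr$.

In Lemma A.2 we have $\|w^t\|^2\le2\|z^t\|^2+\frac12\|d\|^2$, and the discarded term absorbs $\frac12\|d\|^2$. So (1) holds with its last term replaced by
$$4L^2r^2+16\kappa^2(\sigma_y+2Lr)^2.$$
With the stepsizes of (2), the bound becomes $O(T^{-1/2})+32\kappa^2\sigma_y^2$. This is the order stated in Theorem 4.10 of [1].
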